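# THE COST OF UNKNOWN BREAKPOINTS IN ESTIMATING DERIVATIVES OF A DENSITY

Claude

*Autonomous unpublished manuscript*

Hall and Patil showed that finitely many discontinuities do not change the first-order mean integrated squared error (MISE) of a thresholded wavelet density estimator, and stated the same for derivatives. We determine how much of this any estimator can achieve. We consider compactly supported densities with at most $N$ breakpoints, $r+s$ bounded derivatives between them, and a prescribed number of continuous derivatives across them. For all $r,s,N\ge1$ we find the exact order of the minimax MISE for the $s$th derivative, logarithms included. The exponent solves an explicit finite minimization, and the least favourable breakpoints may lie on several different scales. If the $s$th derivative is allowed to jump, the rate for smooth densities holds uniformly in one case only. We also find the best rate that can be guaranteed at every fixed density. For $r\ge2$ it too is slower than the smooth rate when the $s$th derivative may jump.

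*Key words and phrases.* Change point, density derivative, free-knot spline, mean integrated squared error, minimax lower bound, wavelet.

## 1. Introduction

This paper determines how accurately the derivatives of a piecewise smooth density $f$ can be estimated when its breakpoints are unknown. For $f$ itself, Hall and Patil (1995) proved that breakpoints cost nothing to first order. In their Section 2.5 they stated, without proof, a version for the $s$th derivative. If $f$ has $r+s$ derivatives piecewise, $n$ is the sample size and $p$ the primary resolution, it gives

$$\mathrm{MISE}\sim C_1n^{-1}p^{2s+1}+C_2p^{-2r}. \tag{1.1}$$

The best $p$ then yields $n^{-2r/(2r+2s+1)}$, which we call the *smooth rate*.

We show that for $r\ge2$ and $s\ge1$ no estimator attains the smooth rate at every such density, so that (1.1) cannot hold in the generality stated. Our main result gives the rate that can be attained uniformly. It depends on the number $N$ of breakpoints. For the first derivative the minimax MISE has the following orders.

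| | $N=1$ | $N=2$ | $N\ge3$ |
|---|---|---|---|
| $f$ continuous | $n^{-(r+1)/(2r+3)}$ | $n^{-1/3}$ | $(n^{-1}\log n)^{1/3}$ |
| $f$ may jump | $n^{-1/3}$ | $(n^{-1}\log n)^{1/3}$ | $(n^{-1}\log n)^{1/3}$ |

Higher derivatives bring a further effect. Suppose $f,\dots,f^{(s-1)}$ are continuous. The jumps of $f^{(s)}$ resemble the atoms of a mixing distribution, and for finite mixtures the hardest case is one cluster of atoms on a single scale [Heinrich and Kahn (2018), Wu and Yang (2020)]. This suggests that, for very smooth pieces and large $s$, the exponent should be close to the mixture exponent $1/(4N-2)$. It is in fact close to $2^{1-2N}$. Breakpoints placed on successively larger scales hide one another far better than a single cluster does.

The closest earlier work concerns the location of one change point. Neumann (1997) and Raimondo (1998) obtained minimax rates. Goldenshluger, Tsybakov and Zeevi (2006) and Goldenshluger, Juditsky, Tsybakov and Zeevi (2008) found how they depend on smoothness away from the change point. The exponents in our fixed-density theorem are those of the last two papers, and its lower bound adapts their two-point argument. Boysen, Bruns and Munk (2009) treated fixed step functions observed indirectly, and Yu, Chatterjee and Xu (2022) treated separated change points of piecewise polynomials. Shen, Han and Han (2022) allowed arbitrary knots when estimating a spline itself, where their number affects only a logarithmic factor.

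For large $N$ our rate becomes the "sparse" rate familiar from Besov classes [Donoho, Johnstone, Kerkyacharian and Picard (1995)]. We know of no earlier determination of the rate for a given number of unseparated breakpoints.

Section 2 states the results and Section 3 proves them.

## 2. Main results

### 2.1. Summary

Section 2.2 defines the classes of densities and the exponents. Uniform rates are given in Section 2.3, and rates for a fixed density in Section 2.4. Section 2.5 describes the estimator and the two analytic propositions behind the main theorem.

We write $\|\cdot\|$ for the $L^2$ norm. The relations $a\lesssim b$ and $a\ll b$ mean $a=O(b)$ and $a=o(b)$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Derivatives are always taken piecewise.

### 2.2. Densities and chains

Fix integers $r,s,N\ge1$, put $m=r+s$, and fix an integer $k$ with $0\le k<m$. Let $f_*$ be an infinitely differentiable density, positive on $(0,1)$ and zero elsewhere. Fix $B>\max_{j\le m}\sup|f_*^{(j)}|$.

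Let $f$ be a density on the line that vanishes outside $[0,1]$, and let $\theta\in[0,1]^N$. Call $(f,\theta)$ *admissible* if:

- away from the coordinates of $\theta$, $f$ has $m$ continuous derivatives and $|f^{(j)}|\le B$ for $0\le j\le m$;
- for $j<k$, $f^{(j)}$ extends continuously across those points.

Let $\mathscr F_k(N)$ be the set of such $f$. For independent observations $X_1,\dots,X_n$ from $f$, define

$$R_n=\inf_{\hat g}\ \sup_{f\in\mathscr F_k(N)}E\|\hat g-f^{(s)}\|^2,$$

the infimum being over all estimators. Put $H=n^{-1/(2m+1)}$, so that the smooth rate is $H^{2r}$.

Given integers $\max(s,k)\le d_1\le\dots\le d_l\le m$, set

$$e_0=k,\qquad e_i=e_{i-1}-(d_i-k+1). \tag{2.1}$$

Call $\mathbf d=(d_1,\dots,d_l)$ a *chain* if $l$ is the first index at which $e_l<0$ or $d_l=m$. Its *cost* is $l$ if $d_l=m$, and $l+1$ otherwise. Its *exponent* is

$$a(\mathbf d)=\frac{2(d_1-s)+1}{2d_l+1}\prod_{i=1}^{l-1}\frac{d_{i+1}-e_i}{d_i-e_i}. \tag{2.2}$$

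Let $\alpha(M)$ be the least exponent among the finitely many chains of cost at most $M$.

### 2.3. Uniform rates

**THEOREM 2.1.** *For all $r,s,N\ge1$ and $0\le k<m$,*

$$R_n\asymp\rho_n\equiv n^{-2r/(2m+1)}+n^{-\alpha(2N)}+(n^{-1}\log n)^{\alpha(N)}. \tag{2.3}$$

**COROLLARY 2.1.** *Put $d_0=\max(s,k)$, $\mu=d_0-k+1$ and $\alpha_\infty=1-2s/(2d_0+1)$.*

(i) *We have $\alpha(M)\ge\alpha_\infty$, with equality if and only if $(M-1)\mu>k$. Hence*

$$R_n\asymp\begin{cases}H^{2r}+n^{-\alpha_\infty},&(N-1)\mu\le k<(2N-1)\mu,\\ H^{2r}+(n^{-1}\log n)^{\alpha_\infty},&k<(N-1)\mu.\end{cases}$$

(ii) *If $k=s$, then $\alpha(2)=(r+1)/(2m+1)$. For each $M\ge2$, $\alpha(M)\to2^{1-M}$ as $s\to\infty$ and $r/s\to\infty$.*

(iii) *If $k\le s$, then $R_n\asymp H^{2r}$ if and only if $r=N=1$ and $k=s$.*

**REMARK 2.1** (The three terms). The first term of (2.3) is the cost of the smooth pieces. The second comes from confusing two densities, whose difference has up to $2N$ breakpoints. The third comes from searching the whole interval for a feature built from $N$ breakpoints.

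**REMARK 2.2** (What a chain describes). A cluster of breakpoints near the origin is seen from outside through the difference between the polynomials on its two sides. Suppose this difference is about $\Gamma x^{e}$, with $\Gamma$ small. A further breakpoint at distance $h$ can work against it with bounded jumps in the derivatives of orders $k,\dots,d$, provided $\Gamma h^e\lesssim h^d$. These $d-k+1$ free parameters lower the degree $e$ as in (2.1).

A more distant breakpoint therefore cancels more terms, but lets the difference grow for longer first. The process ends when nothing is left ($e_l<0$), or when a smooth function can absorb the remainder ($d_l=m$). The cost is the number of breakpoints used.

**REMARK 2.3** (Several scales are needed). A single cluster corresponds to a chain whose entries below $m$ are all equal. For $k=s$ and $M\ge2$, formula (2.2) shows that such chains of cost at most $M$ have exponent at least $(r+1)/\{(M-1)(2m+1)\}$. In the limit of part (ii) this tends to $1/(2M-2)$, which exceeds $2^{1-M}$ for $M\ge4$.

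For a numerical comparison take $r=7$ and $s=k=4$. The chain $(4,4,4,11)$ has exponent $10/69$, while $(4,4,5,11)$ has the same cost and the smaller exponent $33/230$.

### 2.4. Case of a fixed density

Hall and Patil keep $f$ fixed as $n$ grows, so that its breakpoints cannot merge. Call $t$ a *singularity of order* $k(t)$ if $k(t)<m$ is the least $j$ for which $f^{(j)}$ jumps at $t$. Let $\mathscr S(f)$ be the set of points at which $f^{(s)}$ jumps but $f$ does not. These have $1\le k(t)\le s$.

**THEOREM 2.2.** (i) *There is an estimator $\hat g$, depending only on $r,s,N,B$, such that for each fixed $f\in\mathscr F_0(N)$,*

$$E\|\hat g-f^{(s)}\|^2=O\Big(H^{2r}+\sum_{t\in\mathscr S(f)}H^{m-k(t)+1}\Big)=O(H^{r+1}).$$

(ii) *Let $1\le k\le s$ and $0<\delta_n\to0$. For every sequence of estimators $\hat g$ there is a fixed $f\in\mathscr F_k(1)$ with*

$$\limsup_{n\to\infty}\frac{E\|\hat g-f^{(s)}\|^2}{\delta_nH^{m-k+1}}=\infty .$$

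*This $f$ has one singularity, which is of order $k$ and belongs to $\mathscr S(f)$, and $f^{(m)}$ extends continuously across it.*

**REMARK 2.4** (Consequence for the wavelet formula). Take $k=s$ in part (ii). The density satisfies the piecewise conditions listed for (1.1). Also $f^{(s-1)}$ is Lipschitz, so the integration by parts behind Hall and Patil's estimator is valid. For $r\ge2$ we have $H^{r+1}\gg H^{2r}$, so (1.1) fails, and no change of estimator restores its rate. Their theorems on estimating $f$ itself are unaffected.

If one assumes in addition that $f^{(s)}$ is continuous, part (i) gives the smooth rate at each fixed $f$. Theorem 2.1 with $k>s$ shows that it need not hold uniformly.

**REMARK 2.5** (Which singularities are expensive). The cost is not monotone in roughness. In part (i) a singularity slows the rate only if $f^{(s)}$ jumps there and $\max(1,s-r+2)\le k(t)\le s$. Rougher singularities can be located accurately enough, and smoother ones need not be.

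### 2.5. The estimator and two propositions

Let $\mathscr I$ be the set of dyadic intervals in $[-1,2]$ with lengths between $H^{2r}/4$ and 1. Let $\mathscr I_0$ consist of those with length in $(H/2,H]$. Write $\Pi_I$ for the $L^2$ projection onto polynomials of degree less than $m$ on $I$. Let $\hat f_I$ be the unbiased estimator of $\Pi_If$ formed from empirical Legendre coefficients. Define

$$w_\theta(I)=\min\Big\{(\log n)^{1/2},\ 1+\frac{\operatorname{dist}(I,\theta)}{|I|}+\min_{1\le d\le m}\big|\log\big(|I|\,n^{1/(2d+1)}\big)\big|\Big\}, \tag{2.4}$$

where the distance is to the nearest coordinate of $\theta$ and $d$ is an integer. Put $T(f,\theta)=\max(1,T_1,T_2)$, with

$$T_1=\max_{I\in\mathscr I}\frac{n^{1/2}\|\hat f_I-\Pi_If\|}{w_\theta(I)},\qquad T_2^2=H^{-2m}\sum_{I\in\mathscr I_0}\|\hat f_I-\Pi_If\|^2 .$$

This criterion is continuous on $L^2\times[0,1]^N$. From a countable dense set of admissible pairs, take the first pair $(\hat f,\hat\theta)$ at which $T$ is within 1 of its infimum. The estimator for Theorem 2.1 is $\hat f^{(s)}$. We make no claim that it is practical to compute.

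Multiscale fitting of this kind goes back to Nemirovskii (1985). Here the weights depend on the candidate's own breakpoints, which is what removes the logarithm from the middle term of (2.3).

**PROPOSITION 2.1.** *Let $\mathbf d$ be a chain of cost $M$. For small $\varepsilon>0$ there is a function $g$, supported on an interval of length $O(\varepsilon^{2/(2m+1)})$, with*

$$\|g\|\lesssim\varepsilon,\qquad\|g^{(s)}\|^2\gtrsim\varepsilon^{2a(\mathbf d)}.$$

*It is infinitely differentiable except at no more than $M$ points, near which it is piecewise polynomial of degree less than $m$. Its derivatives of order less than $k$ are continuous, and those of order at most $m$ are bounded uniformly in $\varepsilon$.*

**PROPOSITION 2.2.** *Let $(f,\theta)$ and $(\tilde f,\tilde\theta)$ be admissible, $g=f-\tilde f$ and $T\ge1$. Suppose*

$$\|\Pi_Ig\|\le Tn^{-1/2}\{w_\theta(I)+w_{\tilde\theta}(I)\}\quad(I\in\mathscr I),\qquad\sum_{I\in\mathscr I_0}\|\Pi_Ig\|^2\le4T^2H^{2m}. \tag{2.5}$$

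*Then $\|g^{(s)}\|^2\le CT^2\rho_n$, where $C$ depends only on $r,s,k,N,B$.*

## 3. Proofs

Symbols $c$ and $C$ denote positive constants. For a sequence $d_1,d_2,\dots$ as in (2.1), put

$$\beta_1=\frac{2(d_1-s)+1}{d_1-e_1},\qquad\beta_i=\beta_{i-1}\frac{d_i-e_{i-1}}{d_i-e_i}. \tag{3.1}$$

Then, the second form being for $l\ge2$,

$$a(\mathbf d)=\beta_l\,\frac{d_l-e_l}{2d_l+1}=\beta_{l-1}\,\frac{d_l-e_{l-1}}{2d_l+1}. \tag{3.2}$$

Let $\zeta$ be a smooth function equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. The *jump polynomial* of a function at $t$ is its right Taylor polynomial minus its left one, both of degree $m-1$.

**PROOF OF THEOREM 2.1.** We assume the two propositions, which are proved next.

*Step 1. Upper bound.* Let $(f,\theta)$ be the true pair. A normalized Legendre polynomial on $I$ is bounded by $C|I|^{-1/2}$ and has variance at most $B$. For large $n$, $w_\theta(I)^2\le n|I|$. Bernstein's inequality therefore gives

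$$P(T_1>t)\le C\sum_{I\in\mathscr I}\exp\{-ct\,w_\theta(I)^2\},\qquad t\ge1 .$$

There are $O(n)$ intervals in all. The second entry of the minimum in (2.4) is at most $j$ for only $O(j^2)$ of them. Hence, for $t$ above a constant,

$$P(T_1>t)\le Ce^{-ct}. \tag{3.3}$$

Also $ET_2^2\lesssim H^{-2m-1}/n=1$. Thus $ET(f,\theta)^2\le C$ uniformly in $f$.

Since $T(\hat f,\hat\theta)\le2T(f,\theta)$, the triangle inequality gives (2.5) for $g=f-\hat f$ with $T=2T(f,\theta)$. Proposition 2.2 yields $R_n\lesssim\rho_n$.

*Step 2. Lower bound.* Fix a smooth density $\zeta_0$ supported in $[1/8,1/4]$. For $u$ supported in $[1/4,3/4]$, put

$$f_u=f_*+c_0\Big(u-\zeta_0\int u\Big).$$

Suppose $u$ has at most $N$ breakpoints, continuous derivatives of order less than $k$, and derivatives up to order $m$ bounded by a given constant. If $c_0$ is small, then $f_u\in\mathscr F_k(N)$. For two such functions, with KL denoting Kullback–Leibler divergence,

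$$\mathrm{KL}(f_u,f_v)\le Cc_0^2\|u-v\|^2,\qquad\|f_u^{(s)}-f_v^{(s)}\|\ge c_0\|u^{(s)}-v^{(s)}\|. \tag{3.4}$$

We apply the standard lemmas of Assouad, Le Cam and Fano [Tsybakov (2009), Chapter 2], one for each term of (2.3).

First take signed sums of $\asymp H^{-1}$ disjoint smooth bumps of width $H$ and height $H^m$. Changing one sign has $n\mathrm{KL}=O(1)$, and changes the $s$th derivative on that bump by $\asymp H^{2r+1}$ in squared norm. Assouad's lemma gives $R_n\gtrsim H^{2r}$.

Next take $g$ from Proposition 2.1 with $\varepsilon=n^{-1/2}$ and a chain attaining $\alpha(2N)$. Translate it into $(0.4,0.6)$, and let $J_t$ be its jump polynomials. Split its breakpoints into two sets of at most $N$ points. Let $u$ be the sum of $J_t(x)1\{x>t\}$ over the first set, multiplied by a fixed smooth cutoff that equals 1 for $x\le0.6$ and 0 for $x\ge3/4$. Both $u$ and $u-g$ have at most $N$ breakpoints, and $n\mathrm{KL}(f_u,f_{u-g})=O(1)$. Le Cam's lemma gives $R_n\gtrsim n^{-\alpha(2N)}$.

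Finally take $\varepsilon^2=n^{-1}\log n$ and a chain attaining $\alpha(N)$. There are $K\ge n^c$ translates of $g$ with disjoint supports in $(0.4,0.6)$. For small $c_0$, all pairs of the corresponding densities satisfy $n\mathrm{KL}\le\frac12\log K$. Fano's lemma gives $R_n\gtrsim(n^{-1}\log n)^{\alpha(N)}$. □

**PROOF OF PROPOSITION 2.1.** Define scales $h_1\le\dots\le h_l$ by

$$h_l=\varepsilon^{2/(2d_l+1)},\qquad h_i^{d_i-e_i}=h_{i+1}^{d_{i+1}-e_i}. \tag{3.5}$$

Then $h_1^{2(d_1-s)+1}=\varepsilon^{2a(\mathbf d)}$. If $\mathbf d=(m)$, a smooth bump of width $h_1$ and height $h_1^m$ suffices. Assume from now on that $d_1<m$.

Put $t_0=0$. For each $i$ with $d_i<m$, put $t_i=K_ih_i$, where $K_1=1$ and the constants $K_i\ge2K_{i-1}$ will be chosen in turn. By a *spline* we mean a sum

$$S(x)=\sum_i\sum_{v=k}^{m-1}a_{iv}(x-t_i)_+^v .$$

Its *size* is $[S]=\max|a_{iv}|$. Its *tail* is the polynomial that it equals to the right of all its knots.

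*Step 1. Splines with prescribed tails.* For $k\le j<m$, put $S_j=x_+^j$. At stage $i$, where $d_i<m$, let

$$E_i=\{j:\ 0\le j<k,\ e_i<j\le e_{i-1}\}.$$

For $j\in E_i$ we construct a spline $S_j$ with knots among $t_0,\dots,t_i$, whose tail is monic of degree $j$, and which satisfies

$$[S_j]\lesssim h_i^{j-d_i},\qquad|S_j(x)|\lesssim(h_i+x)^j\quad(x\ge0). \tag{3.6}$$

These bounds persist at later stages, because (3.5) gives $h_i^{j-d_i}\le h_{i+1}^{j-d_{i+1}}$ for $j\ge e_i$. They hold trivially for $k\le j\le d_i$.

Suppose $E_i$ is not empty. Take $(x-t_i)_+^v$ for $k\le v<k+\#E_i$. By (2.1), $v\le d_i$, and $v<d_1$ if $i=1$. Subtract multiples of the $S_j$ already available to remove all tail terms of degree above $\max E_i$.

In the variable $y=x/t_i$ the available tails are $t_i^j\{y^j+O(K_i^{-1})\}$, coefficientwise, with constants depending only on earlier stages. So the multipliers are $O(t_i^{v-j})$, and the remaining coefficient of $x^j$ is

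$$t_i^{v-j}\Big\{(-1)^{v-j}\binom vj+O(K_i^{-1})\Big\}.$$

Let $j_0=\min E_i$. Then $\binom vj$ is $\binom v{j_0}\ne0$ times a polynomial in $v$ of exact degree $j-j_0$. The square matrix with entries $\binom vj$, $j\in E_i$, is therefore nonsingular. At the first stage there is no error term. At later stages fix $K_i$ so large that the perturbed matrix has a bounded inverse. Linear combinations with coefficients $O(h_i^{j-v})$ now give $S_j$ and (3.6).

No $S_j$ contains the term $(x-t_1)_+^{d_1}$.

*Step 2. Successive cancellation.* Begin with $U_0=(x-t_1)_+^{d_1}$. At stage $i$, subtract multiples of the $S_j$ from $U_{i-1}$ to remove all tail terms of degree above $e_i$. Call the result $U_i$. We claim that

$$[U_i]\lesssim1,\qquad|U_i(x)|\lesssim h_i^{d_i}(1+x/h_i)^{\max(e_i,0)}\quad(x\ge0). \tag{3.7}$$

Indeed, $U_{i-1}=O(h_i^{d_i})$ on $[0,2t_i]$. This is clear for $i=1$, and otherwise follows from (3.5) and the previous case of (3.7). Hence the multiplier of $S_j$ is $O(h_i^{d_i-j})$, and (3.6) gives (3.7).

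*Step 3. Conclusion.* If $d_l<m$, then $e_l<0$ and $U_l$ has zero tail. Take $g=U_l$.

If $d_l=m$, then $t_{l-1}\ll h_l$. Take $g(x)=U_{l-1}(x)\zeta(x/h_l)$. On $[h_l,2h_l]$ the first factor is a polynomial bounded by $Ch_l^m$, so the derivatives of $g$ up to order $m$ are bounded.

In both cases $g=O(h_l^{d_l})$ on a support of length $O(h_l)$, whence $\|g\|\lesssim\varepsilon$. The number of knots is the cost of the chain.

Finally, $g^{(d_1)}$ jumps by $d_1!$ at $t_1$, and $g$ is polynomial on an interval of length $h_1$ on each side. By equivalence of norms on polynomials, one side contributes at least $ch_1^{2(d_1-s)+1}$ to $\|g^{(s)}\|^2$. □

**PROOF OF PROPOSITION 2.2.** For a polynomial $P=\sum p_jx^j$, write

$$|P|_{D,e}=\max_{j\ge e}|p_j|D^j,\qquad|P|_D=|P|_{D,0}.$$

*Step 1. A limit on cancellation.* Let $u_1,\dots,u_\nu\in[-K,K]$, and let $\mu_1,\dots,\mu_\nu$ be positive integers with sum $L\le d+1$. Let $P_j$ have degree at most $d$ and be divisible by $(x-u_j)^{d+1-\mu_j}$. Put $Q=\sum P_j$. Suppose the points indexed by a set $\mathscr A$ are at distance at least $1/K$ from the others. We allow $\mathscr A$ to contain all indices. Then

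$$\Big|\sum_{j\in\mathscr A}P_j\Big|_1\le C(d,K)\,|Q|_{1,\,d+1-L}. \tag{3.8}$$

The proof is an interpolation argument of the kind used in moment problems; compare Wu and Yang (2020). Each $P$ of degree at most $d$ can be written $P(x)=\lambda_P\{(x-y)^d\}$, for a unique linear functional $\lambda_P$ on polynomials in $y$ of degree at most $d$. Its coefficients are $p_j=\pm\binom dj\lambda_P(y^{d-j})$. Differentiation at $u_j$ shows that $\lambda_{P_j}$ annihilates multiples of $(y-u_j)^{\mu_j}$.

Let $\omega_1$ and $\omega_2$ be the products of these factors over $\mathscr A$ and over its complement. Their resultant is bounded away from zero. So for each $b\le d$ there is a polynomial $q$ of degree less than $L$, with bounded coefficients, such that

$$q\equiv y^b \pmod{\omega_1},\qquad q\equiv0\pmod{\omega_2}.$$

Then $\sum_{\mathscr A}\lambda_{P_j}(y^b)=\lambda_Q(q)$. The right side involves only coefficients of $Q$ of degree at least $d+1-L$, which proves (3.8).

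*Step 2. Reduction to a short gap.* Call the distinct coordinates of $\theta$ and $\tilde\theta$ *knots*. They cut $[-1,2]$ into at most $2N+1$ gaps. A gap $G$ of length at least $2H$ is covered by the threefold dilates $3I$ of the intervals $I\in\mathscr I_0$ that it contains. Taylor's theorem and equivalence of norms give

$$\int_{3I\cap G}(g^{(s)})^2\lesssim H^{-2s}\|\Pi_Ig\|^2+H^{2r+1}. \tag{3.9}$$

By (2.5), these gaps contribute $O(T^2H^{2r})$ in total.

Let $\Lambda$ be the largest integral of $(g^{(s)})^2$ over a gap. If the proposition is false, there is a sequence of instances with

$$\Lambda\gg T^2\rho_n. \tag{3.10}$$

Since $\Lambda$ is bounded, $n\to\infty$. We pass to subsequences freely, so that each of the finitely many ratios compared below has a limit in $[0,\infty]$.

Move the origin so that a maximizing gap is $(0,h)$. By (3.9), $h<2H$, and both ends are knots. Since $\Lambda\le4B^2h$, also $h\gg H^{2r}$.

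The jump polynomials of $g$ are $J_t=\sum_{v=k}^{m-1}a_{tv}(x-t)^v$, with bounded coefficients. After subtracting $\sum_tJ_t1\{x>t\}$ we may expand about zero, and so

$$g=S+R,\qquad S=P_0+\sum_tJ_t1\{x>t\},\qquad|R^{(j)}(x)|\le2B|x|^{m-j}, \tag{3.11}$$

where $P_0$ is a polynomial of degree less than $m$.

Sort the knots into *groups*. The first consists of those with $|t|\lesssim h$. The others are grouped by the order of magnitude of $|t|$, in increasing order.

*Step 3. Use of* (2.5). Suppose $D\to0$, and $S$ equals a polynomial $P$ on an interval of length $\asymp D\gg H^{2r}$ lying within $O(D)$ of the origin. That interval contains some $I\in\mathscr I$ with $|I|\asymp D$, and (3.11) gives

$$|P|_D\lesssim D^{-1/2}\|\Pi_Ig\|+D^m. \tag{3.12}$$

Let $\mathscr K$ be a set of knots within $O(D)$ of the origin. Put $\varepsilon=n^{-1/2}$ if $\mathscr K$ contains a coordinate of $\theta$ and a coordinate of $\tilde\theta$. Otherwise $\#\mathscr K\le N$, and we put $\varepsilon=(n^{-1}\log n)^{1/2}$. In either case,

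$$\varepsilon^{2a(\mathbf d)}\le\rho_n\quad\text{for every chain of cost at most }\#\mathscr K. \tag{3.13}$$

Let $0\le b<d\le m$, with $d$ an integer. We claim that

$$\Gamma D^b\lesssim\min\big(D^d,\ D^{-1/2}\|\Pi_Ig\|\big)\quad\text{implies}\quad\Gamma\lesssim T\varepsilon^{2(d-b)/(2d+1)}. \tag{3.14}$$

Put $z=D\varepsilon^{-2/(2d+1)}$. If $z\le1$, use the first entry of the minimum. If $z>1$, then (2.4) and (2.5) give $\|\Pi_Ig\|\lesssim T\varepsilon(1+\log z)$ for either value of $\varepsilon$. The claim follows because $(1+\log z)z^{-b-1/2}$ is bounded.

*Step 4. The first group.* Define $A$ by $\Lambda=A^2h^{1-2s}$. Then $h^m\ll A\lesssim h^s$, so there is an integer $d$ with

$$s\le d<m,\qquad h^{d+1}\ll A\lesssim h^d .$$

Let $P$ be the polynomial equal to $S$ on $(0,h)$. By (3.11), $|P|_{h,s}\asymp A$.

Let $P_-$ and $P_+$ be the polynomials equal to $S$ just left and right of the first group. Choose $D$ with $h\ll D\le H^{2r/(2r+1)}$, of smaller order than the distance to any other knot. The integral of $(g^{(s)})^2$ over each of $\pm[D/2,D]$ is at most $\Lambda$, and that of $(R^{(s)})^2$ is $O(H^{2r})$. Hence $|P_\pm|_{D,s}^2D^{1-2s}\lesssim\Lambda$, and

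$$|P_\pm|_{h,s}\lesssim A(h/D)^{1/2}\ll A. \tag{3.15}$$

It follows that $|P-P_-|_h\gtrsim A$. But $P-P_-$ is the sum of the $J_t$ over knots $t\le0$ of the first group, and each has $|J_t|_h\lesssim h^k$. Thus $d\ge k$.

Let the group contain $\nu\ge2$ knots. Begin a sequence with $\nu-1$ entries equal to $d$. Its last value in (2.1) is $e=d+1-\nu(d-k+1)$.

Suppose $e<0$. An initial part of the sequence is then a chain of cost at most $\nu$, with exponent $\{2(d-s)+1\}/(2d+1)$. Apply (3.12) on $(0,h)$, and then (3.14) with $\Gamma=\Lambda^{1/2}$ and $b=s-\frac12$. By (3.13), $\Lambda\lesssim T^2\rho_n$, contrary to (3.10).

So $e\ge0$. Delete from the $J_t$ the terms with $v>d$, which changes them by $o(A)$ in $|\cdot|_h$. Rescale by $h$ and apply (3.8), first with $\mathscr A=\{t\le0\}$ and then with the whole group. For $Q=P_+-P_-$ we obtain

$$A\lesssim|Q|_h\lesssim|Q|_{h,e}.$$

In view of (3.15), this forces $e<s$.

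Put $\Gamma=Ah^{-e}$. Since $h\gtrsim\Gamma^{1/(d-e)}$ and $2e+1-2s<0$,

$$\Lambda=\Gamma^2h^{2e+1-2s}\lesssim\Gamma^\beta,\qquad\beta=\frac{2(d-s)+1}{d-e}<2 .$$

This $\beta$ is the last value in (3.1) for our sequence.

*Step 5. Passing outwards.* Suppose some groups have been treated, the last being at scale $D\to0$. Let $Q$ be the sum of their jump polynomials. Suppose we have a sequence with one entry fewer than the number of knots treated, whose last values $d,e,\beta$ satisfy $d<m$, $0\le e<s$ and $\beta<2$. Suppose also that for some $\Gamma$,

$$D^{d+1}\ll\Gamma D^e\lesssim D^d,\qquad\Gamma D^e\lesssim|Q|_D\lesssim|Q|_{D,e},\qquad\Lambda\lesssim\Gamma^\beta. \tag{3.16}$$

Step 4 provides this with $D=h$. Put $D_*=\Gamma^{1/(m-e)}$, so that $D\ll D_*\to0$.

Let $D\ll\Delta\to0$, and suppose no untreated knot lies in $[-2\Delta,2\Delta]$. The polynomials equal to $S$ on the two intervals $\pm[\Delta,2\Delta]$ differ by $Q$. By (3.12) and (3.16), for some $I$ in one of these intervals,

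$$\Gamma\Delta^e\lesssim|Q|_\Delta\lesssim\Delta^{-1/2}\|\Pi_Ig\|+\Delta^m. \tag{3.17}$$

The constants here do not depend on the choice of $\Delta$.

*Case 1: no untreated knot has $|t|\ll D_*$.* Take $\Delta=\gamma D_*$ with a small fixed $\gamma$. The last term of (3.17) equals $\gamma^{m-e}\Gamma\Delta^e$ and can be absorbed on the left. Apply (3.14) with $b=e$, degree $m$, and $\mathscr K$ the treated knots. This gives

$$\Lambda\lesssim T^2\varepsilon^{2\beta(m-e)/(2m+1)}.$$

Appending $m$ to the sequence produces a chain of cost $\#\mathscr K$. By (3.2) and (3.13), this contradicts (3.10).

*Case 2: the next group is at a scale $D'\ll D_*$.* Let it contain $\nu'$ knots. There is an integer $d'$ with

$$d\le d'<m,\qquad D'^{\,d'+1}\ll\Gamma D'^{\,e}\lesssim D'^{\,d'}.$$

Append $\nu'$ entries $d'$ to the sequence, and put $e'=e-\nu'(d'-k+1)$.

Suppose $e'<0$. Use (3.17) with $\Delta=\gamma D'$, where the last term is negligible. Then use (3.14) with $b=e$, degree $d'$, and $\mathscr K$ enlarged by the new group. We get $\Lambda\lesssim T^2\varepsilon^{2\beta(d'-e)/(2d'+1)}$. An initial part of the sequence is a chain of cost at most $\#\mathscr K$ and exponent $\beta(d'-e)/(2d'+1)$. Again (3.10) is contradicted.

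So $e'\ge0$. By (3.16), the terms of $Q$ of degree below $e$ have $|\cdot|_{D'}$ norm $O\{(D/D')|Q|_{D'}\}$. Those of degree above $d'$ have norm $O(D'^{\,d'+1})$, as do the terms with $v>d'$ in the new $J_t$. All these are $o(|Q|_{D'})$.

Delete them, rescale by $D'$, and apply (3.8) in degree $d'$. Give the origin multiplicity $d'+1-e$ and each new knot multiplicity $d'-k+1$, so that $L=d'+1-e'$. Take $\mathscr A$ to be first the origin and then all the points. Restoring the deleted terms, we find that the sum $Q'$ of $Q$ and the new jump polynomials satisfies

$$\Gamma D'^{\,e}\lesssim|Q|_{D'}\lesssim|Q'|_{D'}\lesssim|Q'|_{D',e'}.$$

Put $\Gamma'=\Gamma D'^{\,e-e'}$. Since $D'\gtrsim\Gamma^{1/(d'-e)}$, we have $\Gamma'\gtrsim\Gamma^{(d'-e')/(d'-e)}$. Therefore $\Lambda\lesssim\Gamma'^{\,\beta'}$ with $\beta'=\beta(d'-e)/(d'-e')<2$, which is the new last value in (3.1).

Thus (3.16) holds with one more group treated. There are at most $2N$ groups, so Case 1 must eventually occur, and (3.10) is impossible. □

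**PROOF OF COROLLARY 2.1.** (i) For $i<l$ we have $e_i\ge0$. So the $i$th factor of the product in (2.2) is at least $(2d_{i+1}+1)/(2d_i+1)$, strictly so if $d_{i+1}>d_i$. Hence

$$a(\mathbf d)\ge1-\frac{2s}{2d_1+1}\ge\alpha_\infty,$$

with equality throughout exactly when all entries equal $d_0$. Such a chain of cost at most $M$ exists if and only if $(M-1)\mu>k$.

(ii) When $k=s$, $\beta_1=1$. For $i\ge2$,

$$\frac{\beta_{i-1}}{\beta_i}=1+\frac{d_i-s+1}{d_i-e_{i-1}}\le2. \tag{3.18}$$

By (3.2), a chain of cost at most $M$ has exponent at least $2^{1-M}$ if $d_l<m$. If $d_l=m$, its exponent is at least $2^{2-M}(r+1)/(2m+1)$. The latter bound is the smaller, and for $M=2$ it is attained by $(s,m)$.

For the limit, take $d_i=s+u_i$ for $i<M$ and $d_M=m$, with fixed integers $0=u_1<u_2<\cdots$. This is a chain once $r$ and $s$ are large. If the $u_i$ increase rapidly enough, each ratio (3.18) with $i<M$ is as close to 2 as we wish. Since $(m-e_{M-1})/(2m+1)\to\frac12$, the claim follows from (3.2).

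(iii) Take $2N-1$ entries $s$ followed by $m$, and stop as soon as a chain is formed. Its cost is at most $2N$. Its exponent is either $1/(2s+1)$ or $(1+r/j)/(2m+1)$, where $j=2N\mu-1$. Both are less than $2r/(2m+1)$ unless $r=j=1$, that is, unless $r=N=1$ and $k=s$. In that case part (ii) and $\alpha(1)=(2r+1)/(2m+1)$ give $\rho_n\asymp H^{2r}$. □

**PROOF OF THEOREM 2.2.**

*Step 1. The estimator for part* (i). We choose the simplest candidate that fits, in the spirit of Frick, Munk and Sieling (2014). Work in $\mathscr F_0(N)$. The *complexity* of a density is the pair consisting of its number of singularities and $\sum_t\{m-k(t)\}$, ordered lexicographically. For each complexity fix a countable dense set of admissible pairs.

Among those with $T<(\log n)^2$, keep the ones of least complexity, and from them choose $(\hat f,\hat\theta)$ minimizing $T$ to within 1. Put $\hat g=\hat f^{(s)}$, or $\hat g=0$ if there is no such pair.

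Since $T_2\lesssim T_1(\log n)^{1/2}$, (3.3) shows that $T(f,\theta)<(\log n)^2$ outside an event of probability $O(n^{-1})$. The loss is bounded, so we may ignore that event. The bound on $T_2$ then gives $\|\hat f-f\|\to0$, uniformly over the remaining samples.

Each singularity $t$ of $f$ must be approached by singularities of $\hat f$. Otherwise the Arzelà–Ascoli theorem would give $f$ continuous derivatives up to order $m-1$ near $t$. By minimality there is, for large $n$, exactly one such point $\hat t$ for each $t$, and $\hat f$ has no other singularities.

On either side of $\hat t$ the derivatives of order less than $m$ are uniformly Lipschitz and converge to those of $f$. So the jumps at $\hat t$ converge to those at $t$, and $\hat t$ has order at most $k(t)$. Minimality forces equality. Thus $\hat f$ and $f$ have the same complexity, and (2.5) holds for $g=f-\hat f$ with $T=2T(f,\theta)$.

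*Step 2. Its risk.* Inequality (3.9) needs only that $g^{(m-1)}$ be Lipschitz on the gap. It therefore remains to treat the gap between $t$ and $\hat t$ when $\Delta=|t-\hat t|<2H$.

Put the origin at $\hat t$. Let $J$ and $\hat J$ be the jump polynomials of $f$ at $t$ and of $\hat f$ at $\hat t$. The weights of nearby intervals of length $\asymp H$ are bounded. By (3.12), the polynomials on the two sides of the gap satisfy $|P_\pm|_H\lesssim TH^m$. Consequently $|J-\hat J|_H\lesssim TH^m$, and on the gap

$$g^{(j)}=\pm J^{(j)}+O(TH^{m-j}),\qquad0\le j\le s. \tag{3.19}$$

If $k(t)=0$, then $|g|\ge c$ on the gap, with constant sign. If the gap had length at least $H^{2r}$, it would contain an $I\in\mathscr I$ violating (2.5). So it contributes $O(H^{2r})$.

If $k=k(t)\ge1$, the coefficient of $x^{k-1}$ is zero in $\hat J$ and of exact order $\Delta$ in $J$. Hence $\Delta\lesssim TH^{m-k+1}$. For $t\in\mathscr S(f)$ the gap contributes $O(\Delta)$, as required.

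For other $t$, put $v=\max(k,s+1)$. Then $J^{(s)}=O(\Delta^{v-s})$ on the gap, so by (3.19) the contribution is $O(T^2H^{2r+1}+\Delta^{2(v-s)+1})$. Since $1\le v-s\le r$,

$$\{2(v-s)+1\}(m-k+1)\ge\{2(v-s)+1\}(m-v+1)\ge2r+1 .$$

As $T\le2(\log n)^2$, the contribution is $O(H^{2r})$. Taking expectations and using $ET^2\le C$ proves (i).

*Step 3. Part* (ii). Let $\xi$ be supported in $[0,0.1]$, smooth away from zero, and equal to $x_+^k+x_+^s$ near zero. Write $\xi_\tau=\xi(\cdot-\tau)$. Let $u$ range over the closed unit ball of $C^m$ functions supported in $[1/4,3/4]$, and $\tau$ over $[0.45,0.55]$. These parameters form a complete metric space. The densities $f_{u+\xi_\tau}$ of (3.4) have the properties listed in the theorem.

By Fatou's lemma, the risk is lower semicontinuous in $(u,\tau)$. Suppose it is $O(\delta_nH^{m-k+1})$ at every point. Baire's theorem then makes this bound uniform, for large $n$, on some ball about an interior point $(u,\tau)$.

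Put $\Delta=\gamma H^{m-k+1}$ and

$$v(x)=\{\xi_\tau(x)-\xi_{\tau+\Delta}(x)\}\,[1-\zeta\{(x-\tau)/H\}].$$

This function is smooth, and $|v^{(j)}|\le C\Delta\max(1,H^{k-1-j})\le C\gamma$ for $j\le m$. For small fixed $\gamma$, the point $(u+v,\tau+\Delta)$ therefore lies in the ball.

The two perturbations differ by $(\xi_\tau-\xi_{\tau+\Delta})\zeta\{(\cdot-\tau)/H\}$. This is $O(H^m)$ on a support of length $2H$, so $n\mathrm{KL}=O(1)$. Its $s$th derivative is at least $s!$ on $(\tau,\tau+\Delta)$. By Le Cam's lemma, one of the two risks is at least $cH^{m-k+1}$. This contradicts the uniform bound. □
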